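# On the Neighbourhood Jackknife

Claude

*Autonomous unpublished manuscript*

## Abstract

For independent data, the Efron–Stein inequality guarantees that the jackknife does not, on average, understate the variance of any estimator. This paper asks which leave-out schemes keep that guarantee, and with what inflation factor, when it is known only that data in non-adjacent parts of a graph are independent. For Gaussian data, with vector observations allowed, the best factor is found for every graph and every scheme. It is $1/(1-\vartheta)$, where $\vartheta$ is a weighted Lovász number. For arbitrary distributions the best factor is found on all chordal graphs, and a finite factor is attainable by omitting at most $k$ data at a time exactly when the treewidth is below $k$. On a square grid, omitting one smaller square block at a time admits no finite factor, even for the maximum likelihood estimate of the mean of a scalar Gaussian field. Omitting data independently at random behaves differently. If few enough are retained, the factor is bounded over all distributions, estimators and graphs of given maximum degree. On two dimensional grids with finite range dependence, the factor stays bounded as the grid grows when the retained fraction is below the site percolation threshold, and diverges when it is above.

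## 1 Introduction

A *neighbourhood jackknife* will mean any variance estimate built from the changes in an estimator when groups of dependent data are omitted. Such estimates are a by-product of the neighbourhood cross validation of Wood (2024), which fits smooth regression models without modelling their short range autocorrelation. Wood finds the direct jackknife poorly calibrated, adopts a sandwich estimate with a large sample justification, and leaves finite sample calibration open. For independent data, however, the jackknife has a finite sample guarantee needing neither a model nor a linearization: its expectation is never below the variance (Efron and Stein, 1981; Steele, 1986). The first contribution here is to determine how much of this guarantee survives under neighbourhood dependence. It survives for time series, but for spatial data no rescaling of the leave-out-neighbourhood jackknife restores it. The second contribution is to show that random omission does restore it, on two dimensional grids up to a threshold that is exactly the percolation threshold.

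Block jackknives for stationary series and fields have an established asymptotic theory (Künsch, 1989; Politis and Romano, 1993). Finite sample guarantees for general statistics have used more structure. For independent data the best constant for any scheme is given by the variance drop inequality (Madiman and Barron, 2007). Lin, Lunde and Sarkar (2020) treat networks generated from independent latent variables. Closest to the present work, Park and Wager (2026) obtain conservative jackknives from the spectral gap of a known randomization design. Here the distribution is unknown and need not be generated by independent local inputs, so the worst gap over all distributions is required. Under the same assumption as here, Janson (2004) gives tail bounds for sums, and Zhang et al. (2019) for functions with bounded differences. Their bounds involve worst case sensitivities, whereas a jackknife uses observed ones.

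Let $y_1,\ldots,y_n$ be scalar or vector data, indexed by the vertices of a graph $G$. Let $\text{nei}(i)$ consist of $i$ and the vertices adjacent to it, and put $\text{nei}(A)=\cup_{i\in A}\text{nei}(i)$. Sets $A$ and $B$ *touch* if $B$ meets $\text{nei}(A)$. The data are *$G$-dependent* if $\mathbf y_A$ and $\mathbf y_B$ are independent whenever $A$ and $B$ do not touch. Connectedness and components of a set refer to the subgraph it induces. The *range $m$ lattice* joins points of $\mathbb Z^d$ whose coordinates all differ by at most $m\ge1$. The *range $m$ grid* is its restriction to $\{1,\ldots,L\}^2$.

Let $T$ be a square integrable statistic. For an omitted set $\alpha$, let $T^{-\alpha}$ be any square integrable function of the remaining data, usually the refitted estimate. For weights $c_k>0$, call

$$\hat V=\sum_k c_k\,(T-T^{-\alpha(k)})^2 \tag{1}$$

*conservative* if $\mathbb E\hat V\ge\text{var}(T)$ for every $G$-dependent distribution and all such $T$ and $T^{-\alpha(k)}$. Applying this to linear combinations gives the matrix inequality for a vector of coefficients.

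Section 2 reduces the question to a single constant. Section 3 computes it for Gaussian vector data, on any graph and for any scheme. Section 4 drops normality, computes the constant on chordal graphs, and establishes when small or local omissions can work. Section 5 treats random omission and proves the percolation threshold for the range $m$ grid. Section 6 applies the results to time series and spatial data.

## 2 The inflation factor

A *scheme* is a random omitted set $\alpha$, independent of the data, and $R$ denotes the retained set. For (1), take $\alpha=\alpha(k)$ with probability $c_k/\sum_jc_j$. Write $\|\cdot\|$ for the $L^2$ norm over the data, $P_RT=\mathbb E(T\mid\mathbf y_R)$, and $\mathbb E_R$ for the average over the scheme. Define

$$\eta=\sup\ \mathbb E_R\|P_RT\|^2, \tag{2}$$

where the supremum is over $G$-dependent distributions and statistics of mean zero and variance one. So $\eta$ is the largest share of variance that the retained data can explain on average. Galicza and Pete (2024) study this share, for particular distributions, under the name *clue*.

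Let $\eta_N\le\eta$ be the supremum over jointly Gaussian data, with each $y_i$ of any finite dimension. Restricting to scalar data would not change $\eta$, since a vector can be recoded measurably as a real number. That recoding does not preserve normality.

**Lemma 1.** *Let $\bar T=\mathbb E_RT^{-\alpha}$. Then*

$$\text{var}(T)\le\frac{1}{1-\eta}\,\mathbb E_R\|T-T^{-\alpha}\|^2,\qquad \text{var}(\bar T)\le\frac{\eta}{1-\eta}\,\mathbb E_R\|\bar T-T^{-\alpha}\|^2. \tag{3}$$

*Neither factor can be reduced, and if $\eta=1$ no finite factors will do. The same holds for Gaussian data with $\eta_N$ in place of $\eta$.*

*Proof.* Centring all the statistics does not increase the right hand sides, so suppose they are centred. Then $\|T-T^{-\alpha}\|^2\ge\|T\|^2-\|P_RT\|^2$, with equality for $T^{-\alpha}=P_RT$. This gives the first inequality and its sharpness.

By Cauchy–Schwarz,

$$\|\bar T\|^2=\mathbb E_R\langle P_R\bar T,T^{-\alpha}\rangle\le\eta^{1/2}\|\bar T\|\,(\mathbb E_R\|T^{-\alpha}\|^2)^{1/2}.$$

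Since $\mathbb E_R\|T^{-\alpha}\|^2=\|\bar T\|^2+\mathbb E_R\|\bar T-T^{-\alpha}\|^2$, the second inequality follows. For sharpness take $\|T\|=1$ and $T^{-\alpha}=P_RT$, and put $x=\mathbb E_R\|P_RT\|^2=\langle T,\bar T\rangle$. Then $\|\bar T\|^2\ge x^2$, while $\mathbb E_R\|\bar T-T^{-\alpha}\|^2\le x-x^2$. ∎

In particular, (1) is conservative if and only if $(1-\eta)\sum_kc_k\ge1$. The first inequality in (3) is the Poincaré inequality used by Park and Wager (2026). The problem is to find $\eta$.

## 3 Computing the factor for Gaussian data

For each non-empty connected set $C$, let $w_C$ be the probability that $C$ is a component of $R$. Define

$$\vartheta=\max\sum_Cw_C\langle u,v_C\rangle^2, \tag{4}$$

where $u$ and the $v_C$ are unit vectors, and $v_C\perp v_D$ whenever $C$ and $D$ do not touch. This is the weighted Lovász number of the graph that joins non-touching sets (Lovász, 1979). It is the value of a semidefinite programme, in a matrix with one row for each $C$ having $w_C>0$ (Grötschel, Lovász and Schrijver, 1988, §9.3).

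**Theorem 1.** *For every graph and every scheme, $\eta_N=\vartheta$. The supremum is approached by the maximum likelihood estimate of a single regression coefficient, in Gaussian models with vector observations and known covariance.*

The lower bound requires any feasible point of (4) to be realized by $G$-dependent data. Two large sets may touch along a single edge, so strong correlation between them must be carried by that edge alone. The following construction achieves this.

**Lemma 2.** *Let $\mathcal F$ be a family of non-empty connected sets. Let $u$ and $v_C$, $C\in\mathcal F$, be unit vectors constrained as in (4), put $h_C=\langle u,v_C\rangle$, and let $\epsilon>0$. There is a $G$-dependent model $\mathbf y\sim N(\mathbf x\beta,\boldsymbol\Sigma)$, with $\beta$ scalar and $\boldsymbol\Sigma$ non-singular, in which the informations $I=\mathbf x^{\sf T}\boldsymbol\Sigma^{-1}\mathbf x$ and $I_R=\mathbf x_R^{\sf T}\boldsymbol\Sigma_{RR}^{-1}\mathbf x_R$ satisfy*

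$$I\le1,\qquad I_R\ge\frac1{1+\epsilon}\sum_{C\in\mathcal J}h_C^2$$

*whenever $\mathcal J\subseteq\mathcal F$ consists of subsets of $R$, no two of which touch. If the members of $\mathcal F$ are disjoint then each $y_i$ is scalar. If every $h_C=1$ then $\mathbf x$ is a vector of ones.*

*Proof.* Give $y_i$ one coordinate $(i,C)$ for each $C\in\mathcal F$ containing $i$, with entry $h_C$ in $\mathbf x$. A vertex in no member of $\mathcal F$ gets one spare coordinate, with entry 1. Let $\mathbf e_C$ be the vector that averages the coordinates $(i,C)$, $i\in C$, so that $\mathbf e_C^{\sf T}\mathbf x=h_C$.

Let $\boldsymbol\Lambda$ be block diagonal, with the graph Laplacian of $C$ on the block of $C$, and the identity on the spare coordinates. It is positive semi-definite. Because each $C$ is connected, its null space is spanned by the $\mathbf e_C$.

Define a symmetric matrix $\boldsymbol\Sigma_0$ as follows. Its diagonal block for $C$ is $(1+\epsilon)|C|$ times the identity. For each touching pair $C\ne D$, choose $i\in C$ and $j\in D$ that are equal or adjacent, and give the pair of coordinates $(i,C),(j,D)$ the entry $|C||D|\langle v_C,v_D\rangle$. All other entries are zero. Then

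$$\mathbf e_C^{\sf T}\boldsymbol\Sigma_0\mathbf e_D=\langle v_C,v_D\rangle+\epsilon\,\mathbb I(C=D). \tag{5}$$

For non-zero $\mathbf b=\sum_Cb_C\mathbf e_C$, put $v=\sum_Cb_Cv_C$. By (5),

$$\mathbf b^{\sf T}(\boldsymbol\Sigma_0-\mathbf{xx}^{\sf T})\mathbf b=\|v\|^2-\langle u,v\rangle^2+\epsilon\sum_Cb_C^2>0.$$

Hence $t\boldsymbol\Lambda+\boldsymbol\Sigma_0-\mathbf{xx}^{\sf T}$ is positive definite for large $t$. Otherwise unit vectors on which it is non-positive would, as $t\to\infty$, have a limit point in the null space of $\boldsymbol\Lambda$, contradicting the last display.

Take $\boldsymbol\Sigma=t\boldsymbol\Lambda+\boldsymbol\Sigma_0$ for such a $t$. It has no entries between distinct non-adjacent vertices, so the Gaussian model is $G$-dependent. Evaluating the positive form $\boldsymbol\Sigma-\mathbf{xx}^{\sf T}$ at $\boldsymbol\Sigma^{-1}\mathbf x$ gives $I\ge I^2$, so $I\le1$.

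The score $U=\mathbf x^{\sf T}\boldsymbol\Sigma^{-1}(\mathbf y-\mathbf x\beta)$ has covariance $\mathbf x$ with $\mathbf y$. Therefore

$$\|U\|^2=I,\qquad\|P_RU\|^2=I_R. \tag{6}$$

Equation (5) also holds for $\boldsymbol\Sigma$. So the averages $\mathbf e_C^{\sf T}\mathbf y$, $C\in\mathcal J$, are uncorrelated functions of $\mathbf y_R$, each with variance $1+\epsilon$ and covariance $h_C$ with $U$. Bessel's inequality gives the bound on $I_R$. ∎

*Proof of Theorem 1.* Suppose $\vartheta>0$, as otherwise $R$ is always empty. Apply Lemma 2 to a maximizer of (4), taking $\mathcal J$ to be the components of $R$. The standardized maximum likelihood estimate is $T=U/\sqrt I$. By (6), $\mathbb E_R\|P_RT\|^2=\mathbb E_RI_R/I\ge\vartheta/(1+\epsilon)$. Hence $\eta_N\ge\vartheta$.

Conversely, take any $G$-dependent Gaussian data. On the linear span of their centred coordinates, let $\Pi_A$ project onto the span of those belonging to $A$. Non-touching sets have orthogonal spans, so $\mathbb E_R\Pi_R=\sum_Cw_C\Pi_C$. For a unit vector $u$, let $v_C$ be $\Pi_Cu$ normalized, or a unit vector in a new orthogonal direction if $\Pi_Cu=0$. These vectors are feasible for (4), and $\|\Pi_Cu\|=\langle u,v_C\rangle$. Thus $\mathbb E_R\Pi_R$ has norm at most $\vartheta$.

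Every centred statistic is an orthogonal sum of Hermite terms of degrees $k\ge1$. The space of degree $k$ is the symmetric $k$th tensor power of the linear span, and $P_R$ acts on it as $\Pi_R^{\otimes k}$ (Janson, 1997, Chapter 4). This projection is dominated by $\Pi_R$ tensored with $k-1$ copies of the identity. Its average therefore also has norm at most $\vartheta$, and $\eta_N\le\vartheta$. ∎

Normality is needed for the upper bound. Appendix A gives a ten vertex example with $\eta_N=4/5$ and $\eta=1$.

### 3.1 Complete failure

A *bramble* is a family of non-empty connected sets, every two of which touch. Say that a scheme *fails completely* if, for every $\epsilon>0$, there is a $G$-dependent Gaussian model, with known non-singular covariance and common mean $\beta$, whose maximum likelihood estimates satisfy

$$\text{var}(\hat\beta)\ge1,\qquad\mathbb E(\hat\beta-\hat\beta^{-\alpha})^2\le\epsilon\quad\text{for every omitted set }\alpha.$$

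No choice of weights in (1) is then conservative.

**Corollary 1.** *For any bramble, $\eta_N\ge\Pr(R\text{ contains a member of the bramble})$. If no omitted set meets every member, the scheme fails completely. If the members are also disjoint, it fails completely for scalar data.*

*Proof.* In Lemma 2 take every $v_C=u$. Then $I\le1$, and $I_R\ge1/(1+\epsilon)$ whenever $R$ contains a member. The first claim follows from (6). For the others, $\text{var}(\hat\beta)=\text{cov}(\hat\beta,\hat\beta^{-\alpha})=1/I\ge1$, so $\mathbb E(\hat\beta-\hat\beta^{-\alpha})^2=1/I_R-1/I\le\epsilon$. ∎

In these models all members of the bramble report almost the same estimation error. Omitting data then barely moves the estimate until every member has been broken.

## 4 Leaving out neighbourhoods

Now allow any distribution. Number the vertices in some order, and let $D_i$ be the component of $\{1,\ldots,i\}$ containing $i$. Put

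$$K_i=\{i\}\cup\{\text{nei}(D_i)\setminus D_i\}.$$

All members of $K_i$ are at least $i$. The set $K_i$ is the pattern of non-zeros in column $i$ of the Cholesky factor of a generic matrix with sparsity pattern $G$ (Rose, Tarjan and Lueker, 1976).

A graph is *chordal* if it has no induced cycle of length four or more. A chordal graph has an ordering that produces no fill, and for that ordering every $K_i$ is a clique.

**Theorem 2.** *For any graph and ordering, (1) is conservative provided that*

$$\sum_{k:\,K_i\subseteq\alpha(k)}c_k\ge1\quad\text{for every }i. \tag{7}$$

*If $G$ is chordal then, for every scheme,*

$$1-\eta=1-\eta_N=\min_{\text{cliques }K}\Pr(K\subseteq\alpha). \tag{8}$$

*If $G$ is not chordal, there is a scheme for which the minimum in (8) is positive but which fails completely for scalar data.*

The proof follows the martingale approach of Rhee and Talagrand (1986). Zhang et al. (2019) use a related ordering to obtain tail bounds on trees.

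*Proof.* Let $d_i=P_{\{1,\ldots,i\}}-P_{\{1,\ldots,i-1\}}$. These are mutually orthogonal projections, and $\text{var}(T)=\sum_i\|d_iT\|^2$.

We claim that $d_ig=0$ for any function $g$ of the data outside $K_i$. Let $O$ be the complement of $\text{nei}(D_i)$. Then $g=g(\mathbf y_{D_i\setminus\{i\}},\mathbf y_O)$, and $\mathbf y_{D_i}$ is independent of $\mathbf y_O$. The set $O'=\{1,\ldots,i\}\setminus D_i$ lies in $O$. So $\mathbb E(g\mid y_1,\ldots,y_i)$ is obtained by integrating the second argument of $g$ over its distribution given $\mathbf y_{O'}$. The result does not involve $y_i$, which proves the claim.

By Bessel's inequality and the claim,

$$\|T-T^{-\alpha}\|^2\ge\sum_{i:\,K_i\subseteq\alpha}\|d_i(T-T^{-\alpha})\|^2=\sum_{i:\,K_i\subseteq\alpha}\|d_iT\|^2.$$

Summing with the weights $c_k$ proves the first statement. Averaging over a scheme gives $1-\eta\ge\min_i\Pr(K_i\subseteq\alpha)$.

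The single vertices of a clique $K$ form a bramble, so Corollary 1 gives $1-\eta_N\le\Pr(K\subseteq\alpha)$. For chordal $G$ the two bounds together give (8).

Otherwise take an induced cycle $i_1,\ldots,i_l$ with $l\ge4$. The sets $\{i_1\}$, $\{i_2\}$ and $\{i_3,\ldots,i_l\}$ form a bramble with disjoint members, and no clique meets all three. Omitting a uniformly chosen clique therefore fails completely. ∎

### 4.1 How much must be left out?

Let $\tau$ be the minimum, over orderings, of $\max_i|K_i|$. Then $\tau-1$ is the treewidth of $G$ (see Bodlaender, 1998). Seymour and Thomas (1993) prove that there is a bramble such that every set meeting all its members has at least $\tau$ elements. Balls below are taken in the graph distance.

**Theorem 3.**

*(a) On any graph there is a conservative jackknife, with unit weights, whose omitted sets have at most $\tau$ elements. Every scheme whose omitted sets have fewer than $\tau$ elements fails completely.*

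*(b) For any graph and integer $r\ge1$, at least one of the following holds. Omitting the ball of radius $6r+1$ about each vertex in turn, with unit weights, is conservative; or every scheme whose omitted sets each lie in a ball of radius $r$ fails completely for scalar data.*

*(c) On the range $m$ grid of side $L\ge2$, every scheme whose omitted sets each lie in a sub-square of side $L-1$ fails completely for scalar data.*

*Proof.* For (a), omit the $K_i$ of an optimal ordering and use (7). For the converse apply Corollary 1 to the bramble of Seymour and Thomas. Part (b) is proved in Appendix B.

For (c), split the boundary of the grid into the first row, the rest of the first column, and the remainder. These three sets are disjoint, connected and pairwise touching. The only sub-square of side $L-1$ that can meet the first two is $\{1,\ldots,L-1\}^2$, which misses the third. Corollary 1 applies. ∎

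### 4.2 Calibration

A guarantee is of little use if it forces gross overestimation. To examine this, take the linear form underlying the variance calculations of Wood (2024):

$$T=\sum_i\psi_i(y_i),\qquad T-T^{-\alpha}=\sum_{i\in\alpha}\psi_i(y_i), \tag{9}$$

where the terms have mean zero and variance at most $\sigma^2$. From here on let $a\ge2$ be an upper bound for every $|\text{nei}(i)|$.

**Corollary 2.** *For any graph and integer $\ell\ge1$ there is a conservative jackknife, with unit weights and omitted sets of size below $2\ell+\tau$, such that under (9)*

$$0\le\mathbb E\hat V-\text{var}(T)\le(a\tau/\ell)\,n\sigma^2.$$

The construction is in Appendix C. Suppose that $a$ is fixed and $\text{var}(T)$ is of order $n\sigma^2$. If $\tau=o(n)$, then taking $\ell$ of order $\sqrt{n\tau}$ gives a conservative jackknife that omits a vanishing fraction of the data at a time and has vanishing relative bias under (9). If $\tau$ is not $o(n)$, Theorem 3(a) shows that no sequence of jackknives omitting a vanishing fraction is conservative.

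## 5 Leaving out data at random

Theorem 2 needs the whole of each $K_i$ to be omitted. Under random omission this has probability exponentially small in $|K_i|$, so the resulting bound is useless on large grids. Nevertheless the inflation factor can remain bounded.

Throughout this section each datum is retained independently with probability $q\in(0,1)$. This is the Bernoulli version of the delete-$d$ jackknife (Shao and Wu, 1989). Let $\bar\vartheta$ be the maximum of $\sum_i\langle u,v_i\rangle^2$ over unit vectors with $v_i\perp v_j$ for distinct non-adjacent $i$ and $j$. It lies between the clique number and the chromatic number of $G$ (Lovász, 1979), so $\bar\vartheta\le a$.

**Theorem 4.** *For every graph with neighbourhoods of size at most $a$,*

$$q\bar\vartheta-a^2q^2\le\eta_N\le\eta\le q\bar\vartheta+121a^2q^2.$$

*In particular $\eta<1/2$ whenever $q\le1/(20a)$.*

For independent data the second factor in (3) is $q/(1-q)$. So as $q\to0$ with $a$ fixed, dependence multiplies that factor by $\bar\vartheta$, uniformly in $n$. For larger $q$ there is a phase transition.

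**Theorem 5.** *Let $p_c$ be the critical probability for site percolation on the range $m$ lattice in dimension $d\ge2$.*

*(a) If $q<p_c$, there is a $\kappa>0$, depending only on $d$, $m$ and $q$, such that $\eta\le1-\kappa$ on every finite induced subgraph of the lattice.*

*(b) If $d=2$ and $q>p_c$, then $\eta_N\to1$, and hence $\eta\to1$, on the grid of side $L$ as $L\to\infty$.*

### 5.1 Decomposition over retained components

The data on different components of a set $A$ are mutually independent. For non-empty $A$, let $\mathcal H_A$ consist of the square integrable functions of $\mathbf y_A$ that vanish when the data on any one component of $A$ are integrated out. Let $Q_A$ be the orthogonal projection onto $\mathcal H_A$. Hoeffding's (1948) decomposition, applied to the components of $R$, gives for centred $T$

$$\|P_RT\|^2=\sum_A\|Q_AT\|^2, \tag{10}$$

where the sum is over non-empty unions $A$ of components of $R$. Let $w_A$ be the probability that $A$ is such a union, extending the notation of section 3. Then $\mathbb E_R\|P_RT\|^2=\sum_Aw_A\|Q_AT\|^2$, where the sum is now over all non-empty sets.

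The decomposition changes with $R$, so the spaces $\mathcal H_A$ are not all orthogonal. Many pairs are, however. Write $B\triangleright A$ if every component of $B$ touches $A$.

**Lemma 3.** *Let $\mathcal A$ be a family of non-empty sets, let $z>0$, and let $\|T\|=1$. Then*

$$\sum_{A\in\mathcal A}w_A\|Q_AT\|^2\le M,\qquad\text{where}\quad M=\max_{A\in\mathcal A}\ z^{-|A|}\sum_{B\in\mathcal A,\ B\triangleright A}w_Bz^{|B|}.$$

*Proof.* Suppose that a component $C$ of $B$ does not touch $A$. Then $C$ does not touch $A\cup(B\setminus C)$, so $\mathbf y_C$ is independent of the data on that set. Integrating out $\mathbf y_C$ shows that $\mathcal H_B\perp\mathcal H_A$. Hence the two spaces are orthogonal unless both $B\triangleright A$ and $A\triangleright B$. Denote this symmetric relation by $A\sim B$.

Put $x_A=\|Q_AT\|$ and $x=\sum w_Ax_A^2$, with all sums over $\mathcal A$. Since $x=\langle T,\sum w_AQ_AT\rangle$,

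$$x^2\le\Big\|\sum_Aw_AQ_AT\Big\|^2\le\sum_{A\sim B}w_Aw_Bx_Ax_B.$$

Now use $2x_Ax_B\le x_A^2z^{|B|-|A|}+x_B^2z^{|A|-|B|}$ and symmetry, to obtain $x^2\le Mx$. ∎

The last step is Schur's test, with exponential weights of the kind used in cluster expansions (Kotecký and Preiss, 1986). The bound $M$ does not involve the distribution of the data.

*Proof of Theorem 4.* In (4), use vectors attaining $\bar\vartheta$ for the singletons, and new orthogonal directions for the other sets. Since $w_{\{i\}}\ge q(1-q)^{a-1}$ and $\bar\vartheta\le a$, Theorem 1 gives the lower bound.

The upper bound is trivial if $11aq\ge1$, so assume otherwise. Let $T$ be centred with $\|T\|=1$. For distinct non-adjacent vertices the functions $Q_{\{i\}}T$ are orthogonal. Normalizing them, as in the proof of Theorem 1, gives

$$\sum_iw_{\{i\}}\|Q_{\{i\}}T\|^2\le q\bar\vartheta.$$

For the larger sets, fix $A$ and consider an auxiliary random set containing each vertex independently with probability $1/a$. If $B\triangleright A$, the union of its components touching $A$ equals $B$ with probability at least

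$$a^{-|B|}(1-1/a)^{a|A|+(a-1)|B|}\ge4^{-|A|}(ea)^{-|B|}.$$

These events are disjoint, so $\sum_{B\triangleright A}(ea)^{-|B|}\le4^{|A|}$.

Apply Lemma 3 with $z=4$ to the sets of size at least two. For such a set $B$,

$$w_B4^{|B|}\le(4q)^{|B|}\le(4eaq)^2(ea)^{-|B|},$$

because $4eaq<1$. Hence $M\le(4eaq)^2\le121a^2q^2$. ∎

### 5.2 Below the percolation threshold

The count above requires $q$ to be small. To reach $p_c$ the data are thinned in two stages. The second stage removes any given small component with probability bounded away from zero, and Lemma 3 shows that terms built only from large components carry at most half the variance.

*Proof of Theorem 5(a).* Choose $q'\in(q,p_c)$. Form $R'$ with retention probability $q'$, and form $R$ by keeping each member of $R'$ independently with probability $q/q'$. Let $w'_A$ denote the weights for $R'$. Let $C(i)$ be the component of $R'$ containing $i$, taken to be empty if $i\notin R'$.

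Below $p_c$, the size of the cluster at a point of the lattice has an exponentially decaying tail (Menshikov, 1986; Aizenman and Barsky, 1987). Antunović and Veselić (2008) prove this for site percolation on any quasi-transitive graph. Clusters in a subgraph are no larger. So there is a $z>1$ for which

$$\delta=\max_i\mathbb E\,\varphi(|C(i)|),\qquad\text{where}\quad\varphi(k)=z^k\,\mathbb I(k>s),$$

tends to zero as $s\to\infty$, uniformly over finite subgraphs. With $a=(2m+1)^d$, fix $s$ so that $(1+\delta)^a\le(1+z)/2$ on all of them.

Let $\mathcal A$ consist of the non-empty sets all of whose components have more than $s$ elements. Expanding the product shows that

$$\sum_{B\in\mathcal A,\ B\triangleright A}w'_Bz^{|B|}=\mathbb E\prod_C\{1+\varphi(|C|)\}-1,$$

where the product is over the components of $R'$ that meet $\text{nei}(A)$.

To bound this expectation, visit the vertices of $\text{nei}(A)$ in turn. If the state of the current vertex $i$ is not yet revealed, reveal it, together with $C(i)$ and all vertices adjacent to $C(i)$. After each stage, every neighbour of a revealed retained vertex has been revealed. The next new component therefore lies among the unrevealed vertices, whose states are still independent, and its size is stochastically no larger than that of an unconditioned cluster. As $\varphi$ is non-decreasing, each stage contributes a factor of conditional expectation at most $1+\delta$.

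The last display is thus at most

$$(1+\delta)^{a|A|}-1\le\Big(\frac{1+z}2\Big)^{|A|}-1\le\frac{z^{|A|}}2,$$

the final step being by convexity. For centred $T$ with $\|T\|=1$, Lemma 3 now gives

$$\sum_{A\in\mathcal A}w'_A\|Q_AT\|^2\le\frac12. \tag{11}$$

Let $R''$ be the union of the components of $R'$ that meet $R$. Then $R\subseteq R''$, so $\|P_RT\|\le\|P_{R''}T\|$. The expansion (10) for $R''$ consists of those terms of the expansion for $R'$ that have $A\subseteq R''$.

Given $R'$, a term with $A\notin\mathcal A$ has a component of size at most $s$. It is therefore lost with probability at least $\gamma=(1-q/q')^s$. Averaging and using (11),

$$\mathbb E\|P_RT\|^2\le(1-\gamma)\,\mathbb E\|P_{R'}T\|^2+\gamma\sum_{A\in\mathcal A}w'_A\|Q_AT\|^2\le1-\frac\gamma2.$$

So $\kappa=\gamma/2$ will do. ∎

### 5.3 Above the percolation threshold

*Proof of Theorem 5(b).* By Corollary 1 it is enough to find brambles such that $R$ contains a member with probability tending to one. Passing to a sub-square and translating, we may work in $W_N=\{-N,\ldots,N\}^2$ with $N\to\infty$. Its four *margins* are the sets on which one coordinate exceeds $N-m$, or is less than $-(N-m)$. Let $\mathcal B$ consist of the connected subsets of $W_N$ meeting all four margins.

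First we show that $\mathcal B$ is a bramble. Put $S_i=i+[-m/2,m/2]^2$ and $\Omega=[-N+m/2,N-m/2]^2$. Two squares $S_i$ and $S_j$ intersect exactly when $i$ and $j$ are equal or adjacent. Each $S_i$ with $i\in W_N$ meets $\Omega$, and if $i$ lies in a margin then $S_i$ meets the corresponding side of $\Omega$.

Pairwise intersecting rectangles with sides parallel to the axes have a common point. So for $B\in\mathcal B$, the set $\Omega\cap\bigcup_{i\in B}S_i$ is path connected and meets all four sides of $\Omega$. Any two such sets intersect, because a left–right path in a square meets every top–bottom path. Hence any two members of $\mathcal B$ touch.

Now extend $R$ to the whole lattice. Since $q>p_c$, there is almost surely exactly one infinite cluster (Burton and Keane, 1989). Given $\epsilon>0$, choose $k$ so that $W_k$ meets it with probability at least $1-\epsilon^4$.

For $N>k+m$, let $E_1,\ldots,E_4$ be the events that $W_k$ is joined to the respective margins by a retained path in $W_N$. A path to infinity enters a margin before leaving $W_N$, so $\Pr(\cap_jE_j^c)\le\epsilon^4$. The events $E_j^c$ are decreasing, and so are positively correlated (Harris, 1960). By symmetry they have equal probabilities. Hence each has probability at most $\epsilon$.

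Almost surely, for all large $N$, no finite cluster meeting $W_k$ reaches a margin, and all points of $W_k$ in the infinite cluster are joined within $W_N$. When this holds and all four $E_j$ occur, one component of $R\cap W_N$ belongs to $\mathcal B$. This has probability at least $1-4\epsilon-o(1)$, and $\epsilon$ was arbitrary. ∎

Placing the construction in a plane shows that, on growing cubes in dimension $d\ge3$, the threshold lies between the critical probabilities for dimensions $d$ and 2.

## 6 Examples

### 6.1 Time series

Join times at most $m$ apart, with $n>m$. This graph is chordal, and its maximal cliques are the runs of $m+1$ consecutive times. Omit each window of $\ell>m$ consecutive times in turn, including windows truncated by the ends of the series. Every maximal clique lies in exactly $\ell-m$ windows. By Theorem 2,

$$\hat V=\frac1{\ell-m}\sum_k(T-T^{-\alpha(k)})^2 \tag{12}$$

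is conservative, and no smaller common weight is.

The jackknife in Wood (2024) uses a weight of about $1/\ell$. For the natural window $\ell=2m+1$, the guarantee requires $1/(m+1)$, nearly twice as much when $m$ is large. Under (9), a covariance at lag $h\le m$ enters $\mathbb E\hat V$ with weight $(\ell-h)/(\ell-m)$. The upward bias of (12) is therefore at most $m/(\ell-m)$ times the sum of the absolute covariances.

### 6.2 Spatial data

The spatial simulation in Wood (2024) has the range 2 grid as its graph, and omits $5\times5$ squares. By Theorem 3(c), neither reweighting nor larger squares can make this conservative. There are two remedies.

The first is to omit strips spanning the grid. The rows form a vector time series of range 2, so (12) applies to windows of rows.

The second is random subsampling with $q<p_c$. Here the clique and chromatic numbers are both 9, so Theorem 4 shows that for small $q$ the second factor in (3) is about 9 times its value for independent data. Omitting one of $K\ge3$ independently assigned random folds has no bounded factor. It retains a fraction of at least $2/3$, while $p_c\le1/2$ because the lattice contains the triangular lattice (Kesten, 1982).

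The field that Wood actually simulates is built from a moving average of independent innovations. Applying the Efron–Stein inequality to those innovations shows that omitting the footprint of each in turn, with unit weights, cannot understate the variance on average. Theorem 3(c) shows that this relies on the moving average structure and does not follow from the range of dependence.

## 7 Conclusions

Omitting a datum's neighbourhood makes the fit independent of that datum, which is what cross validation needs. A jackknife needs more, since the estimation error must not be recoverable from the retained data. For Gaussian vector data, (4) measures exactly how much can be recovered. For general distributions, local omission suffices on chordal graphs and fails on spatial grids, where random omission has a bounded factor below the percolation threshold and not above it.

The guarantees concern the expectation of the variance estimate, and do not by themselves give interval coverage. They require $T^{-\alpha}$ to depend only on the retained data, so smoothing parameters must be fixed in advance or re-estimated. The error of a one step approximation to the refit must be allowed for separately. The negative results are worst case statements, and their covariance matrices may be non-stationary and badly conditioned.

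Three questions remain open. The threshold is not determined in three or more dimensions, and the case $q=p_c$ is not settled in the plane. The lower bounds in Theorems 1 and 5(b) use vector observations, so scalar Gaussian data may permit better factors. Finally, no exact formula for $\eta$ is known that covers all graphs, schemes and distributions.

## Appendix A: Gaussian data are not always the worst case

Let $G$ be the complement of the Petersen graph. Fix a perfect matching of the Petersen graph, and retain the two ends of a uniformly chosen matching edge. The components of $R$ are then singletons, each of weight $1/5$. The Petersen graph has Lovász number 4 (Lovász, 1979), so $\eta_N=4/5$.

Let $\xi_0,\ldots,\xi_5$ be independent random signs, and place $\xi_j$ and $\xi_0\xi_j$ at the ends of the $j$th matching edge. Two non-empty sets that do not touch in $G$ span a complete bipartite subgraph of the Petersen graph. That graph has no cycles of length three or four, so their union induces a star and contains at most one matching edge. The variables on the union are therefore independent, and the data are $G$-dependent. But $\xi_0$ is the product of every retained pair, so $\eta=1$.

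## Appendix B: Proof of Theorem 3(b)

The argument uses breadth first layering, as in Dourisboure and Gavoille (2007). Choose a breadth first spanning tree in each component of $G$. Call two vertices of equal depth $h$ *linked* if they are joined by a path using only vertices of depth at least $h$.

Suppose that all linked pairs are within distance $6r$. Order the vertices by decreasing depth. If $i$ has depth $h$, then $D_i$ contains only vertices of depth at least $h$, and $K_i$ only vertices of depth at most $h$. Each member of $K_i$ is therefore either linked to $i$, or has depth $h-1$ and is adjacent to a vertex linked to $i$. So $K_i$ lies in the ball of radius $6r+1$ about $i$, and (7) holds.

Otherwise take linked vertices $i$ and $j$, of depth $h$, at distance greater than $6r$. Let $o$ be their last common ancestor, which is more than three levels above them. Define three sets:

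- $B_1$, the tree path from $o$ to the parent of $i$;
- $B_2$, the interior of the tree path from $o$ to $j$;
- $B_3$, a path linking $i$ and $j$.

They are non-empty, disjoint, connected and pairwise touching.

Suppose that a ball of radius $r$ meets them at $b_1$, $b_2$ and $b_3$ respectively. Since $b_3$ has depth at least $h$, both $b_1$ and $b_2$ have depth at least $h-2r$. They are ancestors of $i$ and $j$, so $b_1$ is within $2r$ of $i$, and $b_2$ is within $2r$ of $j$. This puts $i$ and $j$ within $6r$ of each other, a contradiction. Corollary 1 now gives the second alternative. ∎

## Appendix C: Proof of Corollary 2

Use an ordering with every $|K_i|\le\tau$. Let the parent of $i$ be the least element $p$ of $K_i\setminus\{i\}$. If that set is empty, let the parent be an artificial root, whose set $K$ is empty. For a real parent $D_i\subseteq D_p$, so in either case $K_i\setminus\{i\}\subseteq K_p$.

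While at least $\ell$ real vertices remain, choose a lowest node $p$ with at least $\ell$ remaining strict descendants. The remaining subtree at each child of $p$ has at most $\ell$ vertices. Collect these subtrees one at a time until their union $F$ has $\ell\le|F|<2\ell$. Record the omitted set $F\cup K_p$, and remove $F$ from the tree. Any vertices left at the end form one last omitted set, with $p$ the artificial root.

Following parents from $i\in F$ up to $p$ shows that $K_i\subseteq F\cup K_p$. So (7) holds with unit weights. The sizes of the omitted sets sum to at most $n+n\tau/\ell$.

Let $N_{ij}$ count the omitted sets containing both $i$ and $j$. If $j\in\text{nei}(i)$, both vertices lie in $K_{\min(i,j)}$, so $1\le N_{ij}\le N_{ii}$. Under (9),

$$\mathbb E\hat V-\text{var}(T)=\sum_i\sum_{j\in\text{nei}(i)}(N_{ij}-1)\,\text{cov}(\psi_i,\psi_j)\le a\sigma^2\sum_i(N_{ii}-1)\le\frac{a\sigma^2n\tau}{\ell}.\qquad∎$$
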